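# ESTIMATION OF A UNIMODAL DISTRIBUTION ON THE SQUARE: THE EXACT ASYMPTOTIC WASSERSTEIN RISK FOR DENSITIES BOUNDED ABOVE AND BELOW

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a density on the unit square which lies between two constants $0<a<1<b$ and is unimodal, in the sense that its level sets are convex. No smoothness is assumed, and nothing is assumed about the mode. The loss is the squared quadratic Wasserstein distance.

The minimax risk is shown to be asymptotic to $(\log n)/(12\pi n)$, and it is attained by an estimator which is itself unimodal. The maximum risk of the sample distribution is asymptotically three times as large. The minimax constant does not change if the density is also known to be log-concave or concave.

*AMS subject classifications.* 62G05, 62G20, 62C20, 49Q22.
*Key words and phrases.* Unimodal distribution, asymptotically minimax, Wasserstein distance, convex level sets.

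## 1. Introduction

Dvoretzky, Kiefer and Wolfowitz (1956) showed that the sample distribution function is asymptotically minimax (a.m.) when nothing is known about a continuous distribution on the line. Later work showed that qualitative information does not change this. Kiefer and Wolfowitz (1976) treated concave distribution functions, Millar (1979) monotone failure rates, and Lo (1986) unimodal distributions.

These papers raise two questions about a shape restriction. Does it allow any improvement on the sample distribution? And can an a.m. estimator be found which has the required shape? For concave distribution functions, the lemma of Marshall (1970) answers the second question. Unimodality is harder, because a mixture of unimodal distributions need not be unimodal. Lo estimated the mode first, and obtained a weaker minimax property, relative to subfamilies with prescribed behavior near the mode. Birgé (1997) later gave a unimodal density estimator which needs no preliminary estimate of the mode.

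We study both questions in the plane, for densities on the unit square which are bounded above and away from zero. The loss is the squared quadratic Wasserstein distance. On the line this is locally the weighted von Mises loss $\int(\hat F-F)^2/f$. We find that the sample distribution is no longer a.m.: its efficiency is exactly $1/3$. We also construct a unimodal estimator which is a.m. over the whole class, with no condition at the mode.

The closest earlier results concern optimal matching and smooth densities. Ajtai, Komlós and Tusnády (1984) found the order of the error of the sample distribution under the uniform law. Ambrosio, Stra and Trevisan (2019) found the constant $1/(4\pi)$, and Ambrosio, Goldman and Trevisan (2022) extended it to positive Hölder densities. For smooth planar densities bounded below, Niles-Weed and Berthet (2022) determined the minimax rate up to a logarithmic factor; see also Divol (2022). The effect found here lies entirely within that factor. Densities with convex level sets were studied under other criteria by Sager (1982) and Polonik (1995). Matsuda and Wong (2026) consider Wasserstein projection onto shape classes on the line.

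The number three has a simple explanation. Each dyadic scale between $1$ and $n^{-1/2}$ contributes equally to the risk of the sample distribution. Nested convex curves are nearly parallel on average, so a smoothed unimodal density has small second derivatives along its contours. This makes the error at scales below $n^{-1/6}$ negligible, and only one third of the scales remain. To obtain a unimodal estimator, we prove that mixtures of unimodal densities which all fit the data are nearly unimodal. That fact takes the place of Marshall's lemma.

The results and the construction are in Section 2, and the proofs are in Section 3.

## 2. Main results

Let $\Omega=[0,1]^2$ and fix $0<a<1<b<\infty$. Densities on $\Omega$ are extended by zero and identified with their distributions. Put

$$\mathscr B=\{f:\ f\text{ is a probability density on }\Omega,\ a\le f\le b\text{ on }\Omega\},$$
$$\mathscr E=\{f\in\mathscr B:\ \{f>c\}\text{ is convex for every }c\ge0\}.$$

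Members of $\mathscr E$ are taken upper semicontinuous, which changes them only on a null set. They may have jumps and flat parts.

Let $P_n$ be the sample distribution of $n$ independent observations from $f$. Let $W^2(P,Q)$ be the infimum of $E|X-Y|^2$ over pairs with $X\sim P$ and $Y\sim Q$. For a family $\mathscr F$ write

$$R_n(\mathscr F)=\inf_{\hat P}\sup_{f\in\mathscr F}E_fW^2(\hat P,f),$$

where $\hat P$ runs over all estimators, possibly randomized, whose values are probability distributions. A sequence of estimators is a.m. in $\mathscr F$ if the ratio of its maximum risk to $R_n(\mathscr F)$ tends to one. Throughout, $L=\log n$.

**PROPOSITION 1** (Ambrosio, Stra and Trevisan, 2019). *If $f$ is uniform on $\Omega$, then $E_fW^2(P_n,f)\sim L/(4\pi n)$.*

The first theorem gives the maximum risk of $P_n$. It also shows that the bounds $a$ and $b$ alone permit nothing better.

**THEOREM 2.1.** *For fixed $0<a<1<b$,*

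$$\sup_{f\in\mathscr E}E_fW^2(P_n,f)\sim\frac{\log n}{4\pi n},\qquad R_n(\mathscr B)\ge(1-o(1))\frac{\log n}{4\pi n}.\tag{2.1}$$

The second theorem is the main result.

**THEOREM 2.2.** *For fixed $0<a<1<b$, there are estimators $\hat f_n$ with values in $\mathscr E$ such that*

$$\sup_{f\in\mathscr E}E_fW^2(\hat f_n,f)\sim R_n(\mathscr E)\sim\frac{\log n}{12\pi n}.\tag{2.2}$$

*Thus $\hat f_n$ is a.m. in $\mathscr E$ and $P_n$ is not. The same asymptotic formula holds for $R_n(\mathscr F)$ whenever $\mathscr F\subset\mathscr E$ contains all members of $\mathscr E$ which are concave on $\Omega$.*

We need some notation to describe $\hat f_n$. For a weight $w$ bounded above and away from zero, and a bounded function $v$ with $\int_\Omega v=0$, define the Hilbert norm

$$[v]_w=\sup\Big\{\int_\Omega v\psi:\ \int_\Omega|\nabla\psi|^2w\le1\Big\}.$$

We write $[v]$ when $w\equiv1$. This norm decreases as $w$ increases. Let $B(x,\varepsilon)$ be the closed disc with center $x$ and radius $\varepsilon$. The weights to be used are

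$$w_\varepsilon g(x)=\max\Big\{a,\ \inf_{B(x,\varepsilon)}g-\varepsilon\Big\},\qquad x\in\Omega,\ g\in\mathscr E.$$

Let $S_t=e^{t\Delta}$ be the heat semigroup on $\Omega$ with reflection at the boundary.

Put $\delta=Ln^{-1/2}$, and let $\mathscr D$ be the collection of dyadic subsquares of $\Omega$ with side at least $\delta$. Write $|Q|$ for area. For a signed measure $\mu$ put

$$D_\mu(Q)=\sup\{|\mu(K)|:\ K\subset Q\text{ closed and convex}\},\qquad N(\mu)=\Big(\sum_{Q\in\mathscr D}\frac{D_\mu(Q)^4}{|Q|}\Big)^{1/4}.$$

Thus $D_\mu(Q)$ is a local Kolmogorov distance, and $N$ is a seminorm.

Fix $0<\varepsilon\le1/4$. Let $r_n=\varepsilon^{-1}L^{1/4}n^{-1/2}$, and let $h$ be the largest power of $1/2$ not exceeding $n^{-1/6}L^{-7}$. The estimator is constructed as follows.

(i) Let $\mathscr A$ be the set of $g\in\mathscr E$ such that
$$\Big|\int_Rg-P_n(R)\Big|\le\delta(|R|^{1/2}+\delta)\tag{2.3}$$
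for all rectangles $R$, of any orientation. If $\mathscr A$ is empty, report the uniform density.

(ii) Otherwise put
$$\mathscr C=\Big\{g\in\mathscr A:\ N(g-P_n)\le r_n+\inf_{g'\in\mathscr A}N(g'-P_n)\Big\}.$$
Choose $g_0\in\mathscr C$, and set $w=w_\varepsilon g_0$ and $\tilde f=g_0+S_{h^2}(P_n-g_0)$.

(iii) Let $\bar g$ be the point of the closed convex hull of $\mathscr C$ nearest to $\tilde f$ in $[\,\cdot\,]_w$.

(iv) Let $\hat f_n$ be a point of $\mathscr E$ nearest to $\bar g$ in $[\,\cdot\,]$.

The nearest points exist, and the choices can be made measurably, because $\mathscr E$ is compact in $L^1$. The estimator of Theorem 2.2 is obtained by letting $\varepsilon$ tend to zero slowly.

**REMARK 1.** The sample distribution needs $(3+o(1))n$ observations to match the maximum risk of $\hat f_n$. Once the density is known to be in $\mathscr E$, log-concavity adds nothing to first order.

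**REMARK 2.** The bounds need not be known. Apply the construction with $(a,b)=(1/m_n,m_n)$, where $m_n\to\infty$ slowly enough. This gives one sequence of unimodal estimators which is a.m. in $\mathscr E$ for every fixed pair $(a,b)$.

**REMARK 3.** The proof uses both bounds, and we do not know whether (2.2) holds without them. No claim is made about the cost of computing $\hat f_n$, or about Lo's problem on the line.

## 3. Proofs

The letter $C$ denotes constants depending only on $a$ and $b$; further dependence is shown by subscripts. We take $n$ large. All $o(\cdot)$ terms are uniform in $f$ for fixed $\varepsilon$.

We begin with some standard facts. For bounded probability densities $f$ and $g$ on $\Omega$,

$$W(f,g)\le[f-g]_w\ \text{ if } f,g\ge w,\qquad W(f,g)\le2[f-g]_w\ \text{ if } f\ge w.\tag{3.1}$$

Indeed, the Riesz theorem gives a field $J$ with $\int\psi(g-f)=\int\nabla\psi\cdot J$ for all smooth $\psi$, and with $\int|J|^2/w=[f-g]_w^2$. By the Benamou–Brenier inequality (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1),

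$$W(f,g)\le\int_0^1\Big(\int\frac{|J|^2}{(1-t)f+tg}\Big)^{1/2}dt.$$

Both parts of (3.1) follow; compare Peyre (2018).

For $k\in\{0,1,\dots\}^2$, let $e_k$ be $\cos(\pi k_1x_1)\cos(\pi k_2x_2)$ normalized in $L^2(\Omega)$, and let $\lambda_k=\pi^2|k|^2$. Then $S_te_k=e^{-t\lambda_k}e_k$. Comparison with integrals gives, for $M\ge1$ and $0<t\le1$,

$$\sum_{0<|k|\le M}\frac1{\lambda_k}=\frac{\log M}{2\pi}+O(1),\qquad\sum_{k\ne0}\frac{e^{-2t\lambda_k}}{\lambda_k}=\frac{\log(1/t)}{4\pi}+O(1).\tag{3.2}$$

Let $\operatorname{osc}_\varepsilon f(x)$ be the oscillation of $f$ on $B(x,\varepsilon)$, where $\varepsilon\le1$. The $\varepsilon$-neighborhood of the boundary of a convex subset of $\Omega$ has area at most $C\varepsilon$. Integrating over levels gives

$$\int_{\mathbb R^2}\operatorname{osc}_\varepsilon f\le C\varepsilon,\qquad f\in\mathscr E.\tag{3.3}$$

The first lemma contains all the minimax lower bounds. It adapts the integration by parts in the van Trees inequality (see Gill and Levit, 1995) to the loss $W^2$.

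**LEMMA 1.** *We have $R_n(\mathscr B)\ge(1-o(1))L/(4\pi n)$. If $\mathscr F$ is the family of concave members of $\mathscr E$, then $R_n(\mathscr F)\ge(1-o(1))L/(12\pi n)$.*

**PROOF.** Projection onto $\Omega$ does not increase the loss. We may therefore suppose that $\hat P$ is carried by $\Omega$, so that $W^2\le2$.

Fix $\varepsilon\le1/4$ with $[1-\varepsilon,1+\varepsilon]\subset[a,b]$. Let $x_0$ be the center of $\Omega$ and put $f_0(x)=1+\varepsilon(1/6-|x-x_0|^2)$. Choose a smooth function $H$ with $|H|\le\varepsilon/4$, $|H'|\le1$, and $H(t)=t$ for $|t|\le\varepsilon/8$.

Let $1\le M\le n^{1/2}L^{-2}$, and let $\theta_k$, $0<|k|\le M$, be independent normal variables with mean zero and variance $L/n$. Put

$$Z=\sum\theta_ke_k,\qquad f_\theta=f_0+H(Z)-\int_\Omega H(Z).$$

Then $f_\theta$ is a density between $1-\varepsilon$ and $1+\varepsilon$.

Call a probability *negligible* if it is smaller than every power of $1/n$. The supremum norm of a trigonometric polynomial of degree at most $M$ is at most twice its largest absolute value on a fixed grid of $CM^2$ points. Since $\operatorname{Var}Z(x)\le CL^{-3}$, the probability that $\|Z\|_\infty>\varepsilon/8$ is negligible.

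Write $\partial_k=\partial/\partial\theta_k$. Define the joint scores and a random test function by

$$s_k=\sum_{i=1}^n\frac{\partial_kf_\theta}{f_\theta}(X_i)-\frac{n\theta_k}{L},\qquad\psi=\sum_{0<|k|\le M}\frac{s_ke_k}{n\lambda_k},$$

and put $V=\sum_{0<|k|\le M}(n\lambda_k)^{-1}$. Expectations are now under the joint law of $\theta$ and the sample. Integration by parts in $\theta_k$ gives

$$E\int\psi\,d(\hat P-f_\theta)=\sum_k\frac1{n\lambda_k}E\int H'(Z)e_k^2=(1-o(1))V.$$

Since $\|\partial_kf_\theta\|_2\le1$, we have $Es_k^2\le n/(1-\varepsilon)+n/L$. Hence

$$E\int|\nabla\psi|^2f_\theta\le\Big(\frac{1+\varepsilon}{1-\varepsilon}+o(1)\Big)V.$$

A second derivative of $\psi$ at a fixed point has the form $n^{-1}\sum c_ks_k$ with $|c_k|\le2$. Given $\theta$, its sample part is an average of $n$ independent centered variables, whose absolute values and variances are at most $CM^2$. Its prior part is normal with variance at most $CM^2/(nL)$. By Bernstein's inequality and the grid bound, the probability that $\|D^2\psi\|_\infty>\varepsilon$ is negligible. Also $E\|D^2\psi\|_\infty^2\le CM^4/n\le Cn$.

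Taylor's formula, applied to an optimal coupling, gives

$$2\int\psi\,d(\hat P-f_\theta)\le\int|\nabla\psi|^2f_\theta+(1+\|D^2\psi\|_\infty)W^2(\hat P,f_\theta).$$

On taking expectations we obtain, uniformly in $\hat P$,

$$(1+\varepsilon)EW^2(\hat P,f_\theta)\ge\Big(2-\frac{1+\varepsilon}{1-\varepsilon}-o(1)\Big)V-o(1/n).$$

For the first assertion take $M=n^{1/2}L^{-2}$, use (3.2), and let $\varepsilon\to0$.

For the second take $M=n^{1/6}L^{-1}$. The second derivatives of $Z$ then have variance at most $CM^6L/n=CL^{-5}$. Apart from an event of negligible probability, $f_\theta=f_0+Z$ and $\|D^2Z\|_\infty\le\varepsilon$, so that $f_\theta$ is concave. The exceptional event contributes $o(1/n)$ to the Bayes risk, and $V\sim L/(12\pi n)$. Let $\varepsilon\to0$ again. □

The next lemma is a weighted form of the heat kernel computation of Ambrosio, Stra and Trevisan (2019).

**LEMMA 2.** *For $f\in\mathscr E$ and $\varepsilon,t\in(0,1/2]$,*

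$$nE_f[S_t(P_n-f)]_{w_\varepsilon f}^2\le(1+C\varepsilon)\frac{\log(1/t)}{4\pi}+C_\varepsilon.$$

**PROOF.** Let $p_s$ be the kernel of $S_s$, and put $q(x,y)=\nabla_x\int_t^\infty(p_s(x,y)-1)\,ds$. The method of images gives $|\nabla_xp_s|\le Cs^{-3/2}e^{-|x-y|^2/(8s)}$ for $s\le1$. For $s\ge1$ the gradient decays exponentially. Hence $|q(x,y)|\le C/(|x-y|+\sqrt t)$, and

$$\sup_x\int|q(x,y)|^2dy\le C\log(1/t).$$

Moreover $\iint|q|^2$ is the second sum in (3.2).

The field $J(x)=\int q(x,y)(P_n-f)(dy)$ satisfies $\int\psi\,S_t(P_n-f)=\int\nabla\psi\cdot J$. By the Cauchy–Schwarz inequality, the quantity to be bounded is at most

$$nE\int\frac{|J|^2}{w_\varepsilon f}\le\iint|q(x,y)|^2\frac{f(y)}{w_\varepsilon f(x)}\,dx\,dy.$$

The region $|x-y|>\varepsilon$ contributes at most $C_\varepsilon$. Elsewhere the ratio is at most $1+(\operatorname{osc}_\varepsilon f(x)+\varepsilon)/a$. Now apply (3.2) and (3.3). □

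**PROOF OF THEOREM 2.1.** By Proposition 1 and Lemma 1, only the upper bound for $P_n$ remains. Put $t_1=1/n$, $t_2=L^2/n$, and $g=f+S_{t_2}(P_n-f)$.

We have $p_{t_2}\le C/t_2$ and $\int p_{t_2}^2f\le C/t_2$. Bernstein's inequality on a grid of mesh $n^{-3}$, together with the gradient bound above, shows that $\|g-f\|_\infty\le\varepsilon a$ outside an event of negligible probability. When this inequality holds, $g$ is a density with $g\ge(1-\varepsilon)f$. Since $W^2(P_n,S_{t_1}P_n)\le4t_1$, (3.1) gives

$$W(P_n,f)\le2n^{-1/2}+C[S_{t_1}P_n-g]+(1-\varepsilon)^{-1/2}[g-f]_{w_\varepsilon f}.$$

Now $S_{t_1}P_n-g=(S_{t_1}-S_{t_2})(P_n-f)-(I-S_{t_1})f$. Expanding in the $e_k$ and using (3.2),

$$E[S_{t_1}P_n-g]^2\le\frac Cn\sum_{k\ne0}\frac{e^{-2t_1\lambda_k}-e^{-2t_2\lambda_k}}{\lambda_k}+Ct_1\le\frac{C\log L}{n}.$$

Apply Lemma 2 to $g-f$, and let $\varepsilon\to0$. □

We turn to the upper bound in Theorem 2.2. Fix a smooth, radial, radially nonincreasing probability density $\varphi$ supported in the unit disc, and put $\varphi_s(x)=s^{-2}\varphi(x/s)$. Sums over $s$ run over powers of $1/2$.

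By (3.3), $\|f-\varphi_s*f\|_1\le Cs$ for $f\in\mathscr E$. By duality, $\|\varphi_s*(f-g)\|_1\le C[f-g]/s$. Optimizing in $s$ gives

$$\|f-g\|_1\le C[f-g]^{1/2},\qquad f,g\in\mathscr E.\tag{3.4}$$

For bounded $v$ vanishing outside $\Omega$, of any total mass, put

$$[v]_*=\sup\Big\{\int v\psi:\ \int_\Omega(\psi^2+|\nabla\psi|^2)\le1\Big\}.$$

If $\int v=0$, Poincaré's inequality gives $[v]\le C[v]_*$. If $0\le v\le v'$, then $[v]_*\le[v']_*$, as one sees by replacing $\psi$ with $|\psi|$.

**LEMMA 3.** *For bounded $v$ vanishing outside $\Omega$,*

$$[(I-S_{h^2})v]^2\le C\sum_{s\le h}s^2\|\varphi_s*v\|_2^2,\tag{3.5}$$

$$[v]_*^2\le C\sum_{Q\in\mathscr D}D_v(Q)^2+C\delta^2\|v\|_2^2\le CL^{1/2}N(v)^2+C\delta^2\|v\|_2^2.\tag{3.6}$$

**PROOF.** Let $h'\le1$ be a power of $1/2$. The Fourier transform satisfies $\hat\varphi(\xi)\ge\cos1$ for $|\xi|\le1$, and so

$$(h'^{-2}+|\xi|^2)^{-1}\le C\sum_{s\le h'}s^2\hat\varphi(s\xi)^2.$$

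Extend a test function $\chi$ from $\Omega$ to the plane by reflection and a fixed cutoff. Plancherel's theorem then gives

$$\Big(\int v\chi\Big)^2\le C\big(h'^{-2}\|\chi\|_2^2+\|\nabla\chi\|_2^2\big)\sum_{s\le h'}s^2\|\varphi_s*v\|_2^2.$$

For (3.5), take $h'=h$ and $\chi=(I-S_{h^2})\psi$. The cosine expansion shows that $\|\chi\|_2\le h\|\nabla\psi\|_2$ and $\|\nabla\chi\|_2\le\|\nabla\psi\|_2$.

For (3.6), take $h'=1$. The terms with $s<\delta$ total at most $C\delta^2\|v\|_2^2$. Since $\varphi_s$ is a mixture of indicators of discs, $|\varphi_s*v(x)|\le Cs^{-2}\sum D_v(Q)$, where the sum is over dyadic squares of side $s$ within distance $s$ of $x$. This proves the first inequality. The second follows from the Cauchy–Schwarz inequality and $\sum_{\mathscr D}|Q|\le CL$. □

**LEMMA 4.** *For $f\in\mathscr E$, $P_f(f\notin\mathscr A)\le n^{-2}$ and $E_fN(P_n-f)^4\le CL/n^2$.*

**PROOF.** Let $P$ be the distribution with density $f$. Rectangles form a Vapnik–Chervonenkis class. The relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) therefore gives

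$$|P_n(R)-P(R)|\le C\{(P(R)L/n)^{1/2}+L/n\}$$

for all $R$, with probability at least $1-n^{-2}$. This implies (2.3) for $g=f$.

For the second assertion we use the entropy bound for planar convex sets which underlies the theorem of Bolthausen (1978). Let $Q\in\mathscr D$ have side $s$. The indicators of convex subsets of $Q$ have envelope $F=1_Q$. They can be covered by $\exp(C/u)$ brackets of $L^2(P)$-size $u\|F\|_{L^2(P)}$, for $0<u\le1$ (van der Vaart and Wellner, 1996, Corollary 2.7.9, after rescaling). The bracketing integral is thus bounded. Theorems 2.14.2 and 2.14.5 of the same book give

$$n^{1/2}\{ED_{P_n-f}(Q)^4\}^{1/4}\le C\big(\|F\|_{L^2(P)}+n^{-1/4}\|F\|_{L^4(P)}\big)\le Cs,$$

because $s\ge n^{-1/2}$. Hence $EN(P_n-f)^4\le Cn^{-2}\sum_{\mathscr D}|Q|\le CL/n^2$. □

The next lemma expresses the regularity which unimodality provides along contours. For a square $Q$, let $jQ$ be the concentric square whose side is $j$ times as long.

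**LEMMA 5.** *Let $f\in\mathscr E$ and $0<s\le\tau\le1/2$. Divide the plane into squares $Q$ of side $\tau$. There are unit vectors $\zeta_Q$ such that*

$$\sum_Q\int_{5Q}|\partial_{\zeta_Q}^2(\varphi_s*f)|\le C\,\frac\tau s\log\frac1\tau.$$

**PROOF.** Let $K\subset\Omega$ be a convex body. Parametrize its boundary periodically by arc length, as $z(\sigma)$. Let $T$ be the unit tangent, $\nu$ the outer normal, and $\kappa$ the turning measure, which has mass $2\pi$ per period. Where $T$ exists, put

$$\beta(\sigma)=\sup\Big\{|\omega\cdot T(\sigma)|:\ |\omega|=1,\ \sup_{y\in K}\omega\cdot(y-z(\sigma))\le10\tau\Big\}.$$

Suppose that $\beta(\sigma)>u$, and put $\ell=20\tau/u$. Then $\kappa[\sigma-\ell,\sigma+\ell]>u/2$. Otherwise, for an admissible $\omega$ with $|\omega\cdot T(\sigma)|>u$, the function $\omega\cdot T$ would keep its sign and exceed $u/2$ in absolute value on this interval. At one endpoint, $\omega\cdot z$ would then exceed $\omega\cdot z(\sigma)+10\tau$, which is impossible.

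By Fubini's theorem and Markov's inequality, $\{\beta>u\}$ has length at most $C\tau/u^2$ per period. The perimeter of $K$ is at most $4$, so

$$\int_{\partial K}\beta^2\,d\sigma\le C\tau\log(1/\tau).\tag{3.7}$$

For a unit vector $\zeta$ and a smooth function $\psi$, the divergence theorem gives

$$\int_K\partial_\zeta^2\psi=\int_{\partial K}(\zeta\cdot\nu)^2\partial_\nu\psi\,d\sigma+\int_{\partial K}(\zeta\cdot\nu)(\zeta\cdot T)\frac{d\psi}{d\sigma}\,d\sigma.$$

The variation measure of $(\zeta\cdot\nu)(\zeta\cdot T)$ is at most $\kappa$. Integrate the last term by parts, take $\psi=\varphi_s(x-\cdot)$, and integrate over $x\in5Q$. This yields

$$\int_{5Q}|\partial_\zeta^2(\varphi_s*1_K)|\le\frac Cs\int_{\partial K\cap7Q}(\zeta\cdot\nu)^2d\sigma+\kappa(\partial K\cap7Q).\tag{3.8}$$

Now write $f=\int_0^b1_{K_c}\,dc$ with $K_c=\{f\ge c\}$. Level sets with empty interior may be ignored. Given $Q$, consider the levels $c$ for which $\partial K_c$ meets $7Q$. If there are none, choose $\zeta_Q$ arbitrarily.

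Otherwise there is a half-plane which contains all these $K_c$ and whose edge meets $7Q$. To obtain it, take supporting half-planes at points of $\partial K_c\cap7Q$, let $c$ decrease to the infimum of these levels, and pass to a convergent subsequence. The limit contains all the sets because they are nested.

Let $\zeta_Q$ be parallel to the edge of this half-plane. The diameter of $7Q$ is less than $10\tau$, so $|\zeta_Q\cdot\nu|\le\beta$ almost everywhere on each $\partial K_c\cap7Q$. Sum (3.8) over $Q$, use (3.7) and the bounded overlap of the squares $7Q$, and integrate over $c$. □

**LEMMA 6.** *If $f,g\in\mathscr A$, then*

$$\|f-g\|_1+\|f-g\|_2^2\le C\delta^{1/2},\qquad[(I-S_{h^2})(f-g)]^2\le C/n.$$

**PROOF.** Put $v=f-g$. Let $k$ be a smooth function supported in a rectangle $R$ with $|R|\ge\delta^2$. In coordinates along the sides of $R$, write $k$ as the integral of $\partial_1\partial_2k$. Applying (2.3) to subrectangles of $R$ gives

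$$\Big|\int kv\Big|\le4\delta|R|^{1/2}\|\partial_1\partial_2k\|_1.\tag{3.9}$$

In particular, $u=\varphi_s*v$ satisfies

$$s\|u\|_\infty\le C\delta,\qquad\delta\le s\le1.\tag{3.10}$$

Hence $\|v\|_1\le Cs+C\delta/s$. The choice $s=\delta^{1/2}$ proves the first assertion.

Now let $\delta\le s\le h$. Write $s=n^{-1/6}/\Lambda$, so that $\Lambda\ge L^7$, and put $\tau=n^{-1/6}\Lambda^{-1/7}$. Define

$$A_\zeta u(x)=\frac1{2\tau}\int_{-\tau}^\tau u(x+t\zeta)\,dt.$$

The kernel $k=A_\zeta\varphi_s$ is supported in a rectangle with sides $4\tau$ and $2s$, and $\|\partial_1\partial_2k\|_1\le C/(s\tau)$. By (3.9), $\|A_\zeta u\|_\infty\le C\delta(s\tau)^{-1/2}$ for every $\zeta$.

For a square $Q$ of side $\tau$, let $\zeta$ and $\zeta'$ be the directions given by Lemma 5 for $f$ and $g$. The operators $A=A_\zeta$ and $A'=A_{\zeta'}$ commute, and

$$u=(I-A)(I-A')u+(A+A'-AA')u.$$

The averages are symmetric, so Taylor's formula bounds the $L^1(Q)$ norm of the first term by

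$$C\tau^2\int_{5Q}\big(|\partial_\zeta^2(\varphi_s*f)|+|\partial_{\zeta'}^2(\varphi_s*g)|\big).$$

Summing over the $O(\tau^{-2})$ squares which meet the support of $u$, we obtain

$$s\|u\|_1\le C\tau^3L+C\delta(s/\tau)^{1/2}\le C\delta\Lambda^{-3/7}.$$

With (3.10), this gives $s^2\|u\|_2^2\le C\delta^2\Lambda^{-3/7}$. These terms contribute at most $C\delta^2L^{-3}\le C/n$ to (3.5). The terms with $s<\delta$ contribute at most $C\delta^2\|v\|_2^2\le C\delta^{5/2}=o(1/n)$. □

The last lemma deals with the failure of convexity. By (3.6), the densities in it may be at squared distance of order $L^{1/2}r^2$ from one another. The lemma shows that their mean is much closer than this to $\mathscr E$. Level sets are averaged by the polar mean of Firey (1961).

**LEMMA 7.** *Let $g_1,\dots,g_m\in\mathscr E$ satisfy $N(g_i-g_j)\le r$ and $\delta\|g_i-g_j\|_2\le r$ for all $i,j$. For each $0<\eta<1$ there is $u\in\mathscr E$ such that*

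$$\Big[u-\frac1m\sum_ig_i\Big]^2\le\{C(\eta L)^{1/2}+C_{m,\eta}\}\,r^2.$$

**PROOF.** *The construction.* Put $K_i(c)=\{g_i\ge c\}$. Let $c_0$ be the largest $c\in[a,b]$ for which $\bigcap_iK_i(c)$ has area at least $\eta$. Put $G_i=\{g_i>c_0\}$ and $G=\bigcap_iG_i$. Then $G$ is convex and $|G|\le\eta$.

The area of a planar convex body is at most its inradius times its perimeter. Hence $\bigcap_iK_i(c_0)$ contains a disc $B_0=B(o,\eta/4)$.

For $a\le c\le c_0$, let $\gamma_{i,c}$ be the gauge of $K_i(c)$ about $o$. It is convex, $(4/\eta)$-Lipschitz, and nondecreasing in $c$. The sets

$$\bar K(c)=\Big\{x:\ \frac1m\sum_i\gamma_{i,c}(x)\le1\Big\}$$

are therefore convex and nested. They lie between $\bigcap_iK_i(c)$ and $\bigcup_iK_i(c)$. On $\Omega$ define

$$u_1=a+\int_a^{c_0}1_{\bar K(c)}\,dc,\qquad u_2=(g_1-c_0)1_G,\qquad u_0=u_1+u_2.$$

Since $u_1=c_0$ on $G$, the function $u_0$ has convex level sets, and $a\le u_0\le b$. We compare $u_2$ with the mean of the $(g_i-c_0)_+$, and $u_1$ with the mean of the $g_i\wedge c_0$.

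*The upper levels.* We have

$$u_2-(g_i-c_0)_+=(g_1-g_i)1_G-(g_i-c_0)_+1_{\Omega\setminus G}.\tag{3.11}$$

Since $G$ is convex, multiplication by $1_G$ does not increase $D(Q)$. The dyadic squares of side $s$ which meet $G$ have total area at most $\eta+Cs$. By (3.6) and the Cauchy–Schwarz inequality,

$$[(g_1-g_i)1_G]_*^2\le C(\eta L+1)^{1/2}r^2.\tag{3.12}$$

The function $(g_i-c_0)_+1_{\Omega\setminus G}$ lies between zero and $\sum_jv_{ij}$, where $v_{ij}=(g_i-g_j)1_{G_i\setminus G_j}\ge0$. Because $v_{ij}$ is nonnegative, and $G_i$ and $G_i\cap G_j$ are convex,

$$d_Q:=D_{v_{ij}}(Q)=\int_Qv_{ij}\le2D_{g_i-g_j}(Q).$$

Summing over the squares of side $s$ gives $\sum d_Q=d_\Omega\le2r$ and $\sum d_Q^4\le16r^4s^2$. By Hölder's inequality,

$$\sum d_Q^2\le\Big(\sum d_Q\Big)^{2/3}\Big(\sum d_Q^4\Big)^{1/3}\le4r^2s^{2/3}.$$

This is summable in $s$, so (3.6) gives

$$[(g_i-c_0)_+1_{\Omega\setminus G}]_*\le Cmr.\tag{3.13}$$

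*The lower levels.* Use polar coordinates $(\rho,\vartheta)$ about $o$. Let $\rho_i=\rho_i(c,\vartheta)\in[\eta/4,\sqrt2]$ be the radial function of $K_i(c)$. Put $z_i=1/\rho_i$, and let $\bar z$ be the mean of the $z_i$. The radial function of $\bar K(c)$ is $1/\bar z$.

For a smooth test function $\psi$, put $\Psi(z)=\int_0^{1/z}\psi(\rho,\vartheta)\rho\,d\rho$. Then

$$\frac1m\sum_i\Psi(z_i)-\Psi(\bar z)=\int\Psi''(z)\Big\{\frac1m\sum_i(z_i-z)_+-(\bar z-z)_+\Big\}dz.$$

The expression in braces lies between zero and $\min(z-\min_iz_i,\ \max_iz_i-z)_+$. In this range $|\Psi''|\le C(|\psi|+|\nabla\psi|)$, evaluated at radius $1/z$. Integrating over $\vartheta$ and $c$, and returning to Cartesian coordinates, we get

$$\Big[u_1-\frac1m\sum_i(g_i\wedge c_0)\Big]_*\le C_\eta\sum_{i,j}\|J_{ij}\|_2,\tag{3.14}$$

where, for $x=(\rho,\vartheta)$,

$$J_{ij}(x)=\int_a^{c_0}\min\{\rho_i(c,\vartheta)-\rho,\ \rho-\rho_j(c,\vartheta)\}_+\,dc.$$

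Fix $x$ with $J_{ij}(x)>0$, and put $c_1=g_i(x)\wedge c_0$. The integrand is positive only when $g_j(x)<c\le c_1$. Choose a level $c$ at which its value $d$ is at least half its supremum. Then

$$J_{ij}(x)\le2d\,\{c_1-g_j(x)\}.\tag{3.15}$$

At this level, $\gamma_{i,c}(x)\le1-d/\sqrt2$ and $\gamma_{j,c}(x)\ge1+d/\sqrt2$. The disc $B=B(x,\sigma)$ with $\sigma=\eta d/6$ therefore lies in $K_i(c)\setminus K_j(c)$. On $B$, both $g_i-c$ and $c-g_j$ are nonnegative.

The disc $x+(\sigma/2)(B_0-x)$ lies in $B$ and has area $(\eta/8)^2|B|$. By convexity, $g_i\ge c_1$ on it. Also $g_j\le g_j(x)$ on half of $B$, since the convex set $\{g_j>g_j(x)\}$ omits $x$. Consequently

$$\frac1{|B|}\int_B(g_i-g_j)\ge\Big(\frac\eta8\Big)^2(c_1-c)+\frac12\{c-g_j(x)\}\ge\Big(\frac\eta8\Big)^2\{c_1-g_j(x)\}.$$

If $\sigma<\delta$, then (3.15) gives $J_{ij}(x)\le C_\eta\delta|g_i(x)-g_j(x)|$. If $\sigma\ge\delta$, then (3.15) and the last display give $J_{ij}(x)\le C_\eta\sigma^{-1}\int_B(g_i-g_j)$. In this case cover $B$ by a bounded number of dyadic squares with side in $[\sigma,2\sigma)$. It follows that

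$$J_{ij}(x)^4\le C_\eta\sum_{Q\in\mathscr D:\ x\in3Q}\frac{D_{g_i-g_j}(Q)^4}{|Q|^2}.$$

The right side has integral at most $C_\eta r^4$. The two cases together yield

$$\|J_{ij}\|_2\le C_\eta r.\tag{3.16}$$

*Normalization.* By (3.11)–(3.14) and (3.16), the quantity $\Gamma=[u_0-m^{-1}\sum g_i]_*$ satisfies $\Gamma^2\le\{C(\eta L)^{1/2}+C_{m,\eta}\}r^2$. Write $\int u_0=1+\alpha$. Taking $\psi=1$ shows that $|\alpha|\le\Gamma$. On $\Omega$ put

$$u=a+(u_0-a)\frac{1-a}{1-a+\alpha}\ \ \text{if }\alpha\ge0,\qquad u=b-(b-u_0)\frac{b-1}{b-1-\alpha}\ \ \text{if }\alpha<0.$$

Then $u\in\mathscr E$, after modification on a null set, and $\|u-u_0\|_\infty\le C\Gamma$. Poincaré's inequality completes the proof. □

**PROOF OF THEOREM 2.2.** The lower bounds are in Lemma 1. For the upper bound, fix $\varepsilon$ and $f\in\mathscr E$, and write $N_0=N(P_n-f)$. By Lemma 4, the event $f\notin\mathscr A$ contributes at most $2n^{-2}$ to the risk.

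Suppose next that $f\in\mathscr A$ and $N_0>r_n$. Every $g\in\mathscr C$ then satisfies $N(g-f)\le r_n+2N_0\le3N_0$. By (3.6) and Lemma 6,

$$[g-f]^2\le CL^{1/2}N_0^2+C\delta^{5/2}.$$

The same bound holds for $\bar g$, and $[\hat f_n-f]\le2[\bar g-f]$. By (3.1) with $w=a$, and Lemma 4, this event contributes at most

$$CL^{1/2}r_n^{-2}EN_0^4+C\delta^{5/2}\le C\varepsilon^2L/n+o(1/n).\tag{3.17}$$

Suppose finally that $f\in\mathscr A$ and $N_0\le r_n$. Then $f\in\mathscr C$. By the definition of $\mathscr C$ and Lemma 6, any members of $\mathscr C$ satisfy the hypotheses of Lemma 7 with $r=4r_n$. By (3.6), the squared diameter of $\mathscr C$ in $[\,\cdot\,]$ is at most $C\varepsilon^{-2}L/n$.

We now use Maurey's sampling argument. Given a convex combination of members of $\mathscr C$, draw $m$ members independently according to its weights. The expected squared distance from their mean to the combination is at most the squared diameter divided by $m$. Lemma 7 therefore gives

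$$[\hat f_n-\bar g]^2\le\varepsilon^{-2}\frac Ln\Big(\frac Cm+C\eta^{1/2}+C_{m,\eta}L^{-1/2}\Big)$$

for every $m$ and $\eta$. Hence

$$[\hat f_n-\bar g]^2=o(L/n).\tag{3.18}$$

It remains to check that the weight $w$ is suitable. If $g,g'\in\mathscr E$ and $\|g-g'\|_1<\varepsilon^3$, then

$$g'(x)\ge\inf_{B(x,\varepsilon)}g-\varepsilon\qquad\text{for all }x\in\mathbb R^2.\tag{3.19}$$

Indeed, $g'\le g'(x)$ on half of $B(x,\varepsilon)$, so a failure of (3.19) would give $\|g-g'\|_1\ge\pi\varepsilon^3/2$.

The diameter bound, (3.18) and (3.4) show that $f$ and $\hat f_n$ are within $o(1)$ of $g_0$ in $L^1$. Applying (3.19) in both directions, we find that

$$w_{2\varepsilon}f\le w\le\min(f,\hat f_n)\qquad\text{on }\Omega.$$

Since $f\in\mathscr C$, projection onto the convex hull gives $[\bar g-f]_w\le[\tilde f-f]_w$. Moreover

$$\tilde f-f=S_{h^2}(P_n-f)+(I-S_{h^2})(g_0-f).$$

Thus (3.1), (3.18) and Lemma 6 yield, on the present event,

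$$W(\hat f_n,f)\le[\hat f_n-f]_w\le[S_{h^2}(P_n-f)]_{w_{2\varepsilon}f}+o\big((L/n)^{1/2}\big).$$

The weight on the right is not random, so Lemma 2 applies. Since $\log(1/h^2)=L/3+O(\log L)$, adding the contributions of the three events gives

$$\limsup_{n\to\infty}\frac nL\sup_{f\in\mathscr E}E_fW^2(\hat f_n,f)\le\frac1{12\pi}+C\varepsilon.$$

Letting $\varepsilon=\varepsilon_n$ tend to zero slowly enough proves (2.2). For a family $\mathscr F$ as in the theorem, $R_n(\mathscr F)$ lies between $R_n(\mathscr E)$ and the second lower bound of Lemma 1. □
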